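\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand*{\qed}{\hfill\ensuremath{\square}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norme}[1]{\left\Vert #1\right\Vert}
\newcommand{\amp}[1]{\overline{|#1|}}

\begin{document}

\title{A Short Stability Proof for a Damped Nonhomogeneous Flexible Wing under Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the well-posedness and exponential stability theorems of Lhachemi, Saussi\'e, and Zhu for a tip-controlled wing with Kelvin-Voigt damping. The coefficients are bounded and measurable, and the structural ones are bounded away from zero. Once the feedback is absorbed into the stiffness and damping forms, one energy identity serves for both theorems. Well-posedness holds for all non-negative controller parameters. So does exponential stability, provided that a quadratic form in three real variables, built from the wing data, is positive definite. This condition is strictly weaker than the original one. It also yields a bound on the state in terms of the amplitude of $\mathcal{C}^2$ input disturbances, with no term in their derivative.
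\end{abstract}

\begin{IEEEkeywords}
Distributed parameter systems, Flexible structures, Kelvin-Voigt damping, Input-to-state stability.
\end{IEEEkeywords}

\section{Introduction}

The bending and twisting of a flexible wing are commonly described by a beam equation and a string equation, coupled through the aerodynamic loads. Stabilization from the wing tip was studied by Lhachemi, Saussi\'e, and Zhu, for a homogeneous wing in~\cite{LSZ18} and for a nonhomogeneous one in~\cite{LSZ}. The latter paper shows that the closed loop generates a $C_0$-semigroup when two controller parameters are small~\cite[Th.~4.8]{LSZ}. Its main theorem states that this semigroup is exponentially stable under a constraint on the physical parameters~\cite[Th.~5.2]{LSZ}. Bounds in terms of an input disturbance and its time derivative are then deduced. For constant coefficients, bounds free of this derivative were later obtained for a string by a Riesz basis method~\cite{LSZS}, and for the beam-string system by a Lyapunov method~\cite{ZLZS}.

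The proof in~\cite{LSZ} adds to the energy two cross terms whose weights are the controller parameters. It then needs one smallness threshold to obtain a norm, two more to obtain dissipativity, and eight free parameters in Young's inequality to obtain decay. The structural operator is inverted in closed form, and a lifting of the boundary input is computed separately. The analysis in~\cite{ZLZS} uses the same type of functional, with up to fourteen free parameters.

The present note simplifies this argument in two ways. First, the feedback is treated as a spring and a damper belonging to the structure. The structural operator is then dissipative for the plain energy, and one application of the Riesz representation theorem replaces both the inverse and the lifting. Second, the weights of the Lyapunov functional, which are no longer tied to the controller, are chosen one after the other. The loads do not depend on the bending displacement, so the twisting weight alone suffices to dominate them, and the bending weight is then merely taken small. No threshold on the controller remains. Five of the eight free parameters disappear, and the other three occur only in checking that the hypothesis of~\cite{LSZ} implies ours (Assumption~\ref{as: main}).

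The individual tools are known. The description of damped second-order systems by bilinear forms is classical~\cite{BIW}, as is the multiplier ``velocity plus a multiple of the displacement''~\cite{HZ}. A Lyapunov analysis of a single beam with boundary springs and dampers can be found in~\cite{BHK}. The norm of Lemma~\ref{lem: identity} is a two-weight version of the one used by Artamonov~\cite{Art}, and the disturbance is absorbed by a trace estimate as in~\cite{ZLZS}. What is added here is their combination with the successive choice of weights. No result of these papers is assumed.

Section~\ref{sec: notations} lists the textbook facts that we use, and Section~\ref{sec: model} recalls the model and puts it in weak form. Sections~\ref{sec: wp} and~\ref{sec: stab} prove well-posedness and stability. Section~\ref{sec: example} separates the two hypotheses by an example, and Section~\ref{sec: conclusion} concludes.

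\section{Notations and Preliminaries}\label{sec: notations}

All spaces are real, and $\mathbb{R}_+=[0,\infty)$. We write $\overline{c}$ and $\underline{c}$ for the essential supremum and infimum of $c\in L^\infty(0,l)$. The $L^2(0,l)$ norm is $\norme{\cdot}$, the uniform norm is $\norme{\cdot}_\infty$, and the Euclidean norm is $|\cdot|$. For a symmetric bilinear form $b$, we set $b[w]\triangleq b(w,w)$. If $w\in H^1(0,l)$ and $w(0)=0$, the Poincar\'e~\cite{HLP} and Cauchy-Schwarz inequalities give
\begin{equation}\label{eq: poincare}
\norme{w}^2\leq\dfrac{4l^2}{\pi^2}\norme{w'}^2 ,\qquad
\norme{w}_\infty^2\leq l\norme{w'}^2 .
\end{equation}

We need three facts about a linear operator $A$ in a Hilbert space $H$.
\begin{enumerate}
\item[(F1)] If $\langle AX,X\rangle\leq0$ on $D(A)$ and $I-A$ is onto, then $D(A)$ is dense and $A$ generates a $C_0$-semigroup (Lumer-Phillips)~\cite[Chap.~1, Th.~4.3 and~4.6]{Pazy}.
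\item[(F2)] The sum of a generator and a bounded operator is a generator~\cite[Chap.~3, Th.~1.1]{Pazy}.
\item[(F3)] If $A$ is a generator, $G\in\mathcal{C}^1(\mathbb{R}_+;H)$, and $Z_0\in D(A)$, then $\dot Z=AZ+G$, $Z(0)=Z_0$, has a unique $D(A)$-valued solution in $\mathcal{C}^1(\mathbb{R}_+;H)$~\cite[Th.~3.1.3]{CZ}.
\end{enumerate}

\section{Problem Formulation and Boundary Control Law}\label{sec: model}

\subsection{Flexible wing model}

The setting is that of~\cite{LSZ}. On a wing of length $l>0$, the bending displacement $\omega(y,t)$ and the twist $\phi(y,t)$ obey
\begin{align*}
\rho\,\omega_{tt}+(S_1)_{yy}&=\rho\,(\alpha_\omega\phi+\beta_\omega\phi_t+\gamma_\omega\omega_t),\\
I_w\phi_{tt}-(S_2)_y&=I_w(\alpha_\phi\phi+\beta_\phi\phi_t+\gamma_\phi\omega_t),
\end{align*}
where $S_1=EI(\omega_{yy}+\eta_\omega\omega_{tyy})$ is the bending moment and $S_2=GJ(\phi_y+\eta_\phi\phi_{ty})$ is the torque. All twelve coefficients belong to $L^\infty(0,l)$, and $\rho,I_w,EI,GJ,\eta_\omega,\eta_\phi$ have positive essential infima. At the root $y=0$ we have $\omega=\omega_y=\phi=0$. The tip $y=l$ carries a store of mass $m_\mathrm{s}$ and inertia $J_\mathrm{s}$, and there
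\begin{equation*}
S_1=0,\quad (S_1)_y=m_\mathrm{s}\omega_{tt}-L_\mathrm{tip},\quad S_2=M_\mathrm{tip}-J_\mathrm{s}\phi_{tt}.
\end{equation*}

\subsection{Boundary control law}

With $\omega$ and $\phi$ evaluated at the tip, the feedback of~\cite{LSZ} is
\begin{align*}
L_\mathrm{tip}&=-k_1(\omega_t+\epsilon_1\omega)+m_\mathrm{s}\omega_{tt}+u_1,\\
M_\mathrm{tip}&=-k_2(\phi_t+\epsilon_2\phi)+J_\mathrm{s}\phi_{tt}+u_2,
\end{align*}
where $U=(u_1,u_2)$ is the disturbance. Throughout this note, $k_1,k_2,\epsilon_1,\epsilon_2\geq0$ are arbitrary.

\subsection{Closed-loop system in abstract form}

Define
\begin{align*}
V_1&\triangleq\{w\in H^2(0,l): w(0)=w'(0)=0\},\\
V_2&\triangleq\{w\in H^1(0,l): w(0)=0\}.
\end{align*}
The state $X=(f,g,h,z)$ stands for $(\omega,\omega_t,\phi,\phi_t)$. To treat the two equations at once, we also write $X=(q_1,v_1,q_2,v_2)$. The state space is $\mathcal{H}\triangleq V_1\times L^2(0,l)\times V_2\times L^2(0,l)$, with
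\begin{equation*}
\norme{X}_\mathcal{H}^2\triangleq\int_0^l\left(EI(f'')^2+\rho g^2+GJ(h')^2+I_wz^2\right)\mathrm{d}y .
\end{equation*}
The space $\mathcal{V}\triangleq V_1\times V_1\times V_2\times V_2$ embeds continuously in $\mathcal{H}$. The moments and loads become
\begin{align*}
S_1&=EI(f''+\eta_\omega g''), & F_1&=\alpha_\omega h+\beta_\omega z+\gamma_\omega g,\\
S_2&=GJ(h'+\eta_\phi z'), & F_2&=\alpha_\phi h+\beta_\phi z+\gamma_\phi g .
\end{align*}
Let $D(\mathcal{A}_d)$ be the set of $X\in\mathcal{V}$ with $S_1\in H^2(0,l)$, $S_2\in H^1(0,l)$, and $S_1(l)=0$. On this domain, set
\begin{align*}
\mathcal{A}_dX&\triangleq\left(g,\;F_1-S_1''/\rho,\;z,\;F_2+S_2'/I_w\right),\\
\mathcal{B}X&\triangleq\begin{pmatrix}-S_1'(l)+k_1(g(l)+\epsilon_1f(l))\\ S_2(l)+k_2(z(l)+\epsilon_2h(l))\end{pmatrix}.
\end{align*}
The closed loop reads
\begin{equation}\label{eq: bcp}
\dot X(t)=\mathcal{A}_dX(t),\quad\mathcal{B}X(t)=U(t),\quad X(0)=X_0 ,
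\end{equation}
and $\mathcal{A}$ denotes the restriction of $\mathcal{A}_d$ to $\ker\mathcal{B}$. These are the operators of~\cite{LSZ}.

We now introduce the mass, stiffness, and damping forms, with the feedback included:
\begin{align*}
m_1(v,w)&\triangleq\textstyle\int_0^l\rho\,vw\,\mathrm{d}y,\qquad m_2(v,w)\triangleq\int_0^lI_wvw\,\mathrm{d}y,\\
a_1(v,w)&\triangleq\textstyle\int_0^lEI\,v''w''\,\mathrm{d}y+k_1\epsilon_1v(l)w(l),\\
a_2(v,w)&\triangleq\textstyle\int_0^lGJ\,v'w'\,\mathrm{d}y+k_2\epsilon_2v(l)w(l),\\
d_1(v,w)&\triangleq\textstyle\int_0^l\eta_\omega EI\,v''w''\,\mathrm{d}y+k_1v(l)w(l),\\
d_2(v,w)&\triangleq\textstyle\int_0^l\eta_\phi GJ\,v'w'\,\mathrm{d}y+k_2v(l)w(l).
\end{align*}
By (\ref{eq: poincare}), $a_i$ and $d_i$ are inner products on $V_i$ whose norms are equivalent to the Sobolev norm. Moreover,
\begin{equation}\label{eq: lower}
d_i[w]\geq\delta_im_i[w],\qquad a_2[w]\geq\kappa\norme{w}^2,
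\end{equation}
where
\begin{equation*}
\delta_1\triangleq\dfrac{\pi^4\underline{\eta_\omega EI}}{16l^4\overline{\rho}},\quad
\delta_2\triangleq\dfrac{\pi^2\underline{\eta_\phi GJ}}{4l^2\overline{I_w}},\quad
\kappa\triangleq\dfrac{\pi^2\underline{GJ}}{4l^2}.
\end{equation*}

\begin{lemma}\label{lem: weak}
Let $X\in\mathcal{V}$, $p_1,p_2\in L^2(0,l)$, and $U\in\mathbb{R}^2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $X\in D(\mathcal{A}_d)$, $\mathcal{A}_dX=(v_1,p_1,v_2,p_2)$, and $\mathcal{B}X=U$.
\item[(b)] For $i=1,2$ and all $w\in V_i$,
\end{enumerate}
\begin{equation}\label{eq: weak}
m_i(p_i-F_i,w)+d_i(v_i,w)+a_i(q_i,w)=u_iw(l).
\end{equation}
\end{lemma}

\textbf{Proof.} Each statement implies $S_1''=\rho(F_1-p_1)$ and $S_2'=I_w(p_2-F_2)$ in the sense of distributions: for (b), take $w$ smooth with compact support. We may therefore assume these relations, so that $S_1\in H^2(0,l)$ and $S_2\in H^1(0,l)$. Integration by parts then turns (\ref{eq: weak}) into
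\begin{align*}
S_1(l)w'(l)+(\mathcal{B}X)_1w(l)&=u_1w(l), & w&\in V_1,\\
(\mathcal{B}X)_2w(l)&=u_2w(l), & w&\in V_2 .
\end{align*}
The tip values occurring here are arbitrary. Hence these equations hold if and only if $S_1(l)=0$ and $\mathcal{B}X=U$.
\qed

\section{Well-Posedness Assessment}\label{sec: wp}

\subsection{An energy identity}

For weights $s=(s_1,s_2)$ with $0\leq s_i\leq\delta_i$, let $w_i\triangleq v_i+s_iq_i$ and
\begin{equation}\label{eq: norm}
\norme{X}_s^2\triangleq\sum_{i=1}^2\Big(m_i[w_i]+a_i[q_i]+s_i(d_i-s_im_i)[q_i]\Big).
\end{equation}
For $s=0$, this is twice the energy of the wing and of the two tip springs.

\begin{lemma}\label{lem: identity}
$\norme{\cdot}_s$ is a Hilbert norm equivalent to $\norme{\cdot}_\mathcal{H}$. For $X\in D(\mathcal{A}_d)$ and $U=\mathcal{B}X$, its inner product satisfies
\begin{equation}\label{eq: identity}
\begin{split}
\langle\mathcal{A}_dX,X\rangle_s=\sum_{i=1}^2\Big(&-d_i[v_i]-s_ia_i[q_i]+s_im_i[v_i]\\
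&+m_i(F_i,w_i)+u_iw_i(l)\Big).
\end{split}
\end{equation}
\end{lemma}

\textbf{Proof.} The last term of (\ref{eq: norm}) is non-negative by (\ref{eq: lower}), and it is at most a constant times $a_i[q_i]$. As $(q_i,v_i)\mapsto(q_i,w_i)$ is an isomorphism of $V_i\times L^2(0,l)$, the first claim follows.

Write $\mathcal{A}_dX=(v_1,p_1,v_2,p_2)$ and drop the index $i$. Each summand of $\langle\mathcal{A}_dX,X\rangle_s$ is
\begin{align*}
&m(p+sv,w)+a(v,q)+s\,d(v,q)-s^2m(v,q)\\
&\qquad=m(p,w)+s\,m[v]+a(v,q)+s\,d(v,q).
\end{align*}
By (\ref{eq: weak}) with $w=v+sq$,
\begin{align*}
m(p,w)={}&m(F,w)+uw(l)-d[v]-s\,a[q]\\
&-a(v,q)-s\,d(v,q).
\end{align*}
The mixed terms cancel, which leaves (\ref{eq: identity}).
\qed

\subsection{Well-posedness of the boundary control problem}

\begin{theorem}\label{th: wp}
For all $k_1,k_2,\epsilon_1,\epsilon_2\geq0$, the operator $\mathcal{A}$ generates a $C_0$-semigroup $T(t)$ on $\mathcal{H}$. If $U\in\mathcal{C}^2(\mathbb{R}_+;\mathbb{R}^2)$, $X_0\in D(\mathcal{A}_d)$, and $\mathcal{B}X_0=U(0)$, then (\ref{eq: bcp}) has a unique $D(\mathcal{A}_d)$-valued solution in $\mathcal{C}^1(\mathbb{R}_+;\mathcal{H})$.
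\end{theorem}

\textbf{Proof.} Suppose first that the aerodynamic coefficients vanish, so that $F_1=F_2=0$. Then (\ref{eq: identity}) with $s=0$ gives $\langle\mathcal{A}X,X\rangle_0\leq0$ on $D(\mathcal{A})$. Let $Y=(\hat q_1,\hat v_1,\hat q_2,\hat v_2)\in\mathcal{H}$ and $U\in\mathbb{R}^2$. The Riesz representation theorem provides $v_i\in V_i$ such that, for all $w\in V_i$,
\begin{equation*}
(m_i+d_i+a_i)(v_i,w)=m_i(\hat v_i,w)-a_i(\hat q_i,w)+u_iw(l).
\end{equation*}
This is (\ref{eq: weak}) with $q_i=v_i+\hat q_i$ and $p_i=v_i-\hat v_i$. By Lemma~\ref{lem: weak}, we have found $X\in D(\mathcal{A}_d)$ with
\begin{equation*}
X-\mathcal{A}_dX=Y,\qquad\mathcal{B}X=U .
\end{equation*}
Thus $\mathcal{B}$ is onto and, taking $U=0$, so is $I-\mathcal{A}$. By (F1), $\mathcal{A}$ is a generator.

Restoring the loads changes neither $D(\mathcal{A}_d)$ nor $\mathcal{B}$, and adds the bounded operator $X\mapsto(0,F_1,0,F_2)$. By (F2), $\mathcal{A}$ remains a generator. Finally, let $B:\mathbb{R}^2\rightarrow D(\mathcal{A}_d)$ be any linear right inverse of $\mathcal{B}$. With $Z=X-BU$, problem (\ref{eq: bcp}) is equivalent to
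\begin{equation*}
\dot Z=\mathcal{A}Z+\mathcal{A}_dBU-B\dot U,\qquad Z(0)=X_0-BU(0).
\end{equation*}
The forcing is of class $\mathcal{C}^1$ and $Z(0)\in D(\mathcal{A})$, so (F3) applies.
\qed

\section{Stability Assessment}\label{sec: stab}

\subsection{Exponential stability of the $C_0$-semigroup}

For $\sigma>0$ and $x\in\mathbb{R}^3$, the dissipation and the loads will be measured by the quadratic forms
\begin{align*}
P(x)\triangleq{}&\delta_1x_1^2+\sigma\kappa x_2^2+\delta_2x_3^2,\\
N(x)\triangleq{}&\amp{\gamma_\omega}x_1^2+\sigma\overline{I_w}\,\amp{\alpha_\phi}x_2^2+\big(\sigma+\amp{\beta_\phi}\big)x_3^2\\
&+c_{12}x_1x_2+c_{13}x_1x_3+c_{23}x_2x_3,
\end{align*}
where
\begin{align*}
c_{12}&\triangleq\sqrt{\overline{\rho}}\,\amp{\alpha_\omega}+\sigma\overline{I_w}\,\amp{\gamma_\phi}/\sqrt{\underline{\rho}},\\
c_{13}&\triangleq\sqrt{\overline{\rho}/\underline{I_w}}\,\amp{\beta_\omega}+\sqrt{\overline{I_w}/\underline{\rho}}\,\amp{\gamma_\phi},\\
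c_{23}&\triangleq\sqrt{\overline{I_w}}\,\big(\amp{\alpha_\phi}+\sigma\amp{\beta_\phi}\big).
\end{align*}

\begin{assum}\label{as: main}
There exists $\sigma>0$ for which $P-N$ is positive definite.
\end{assum}

This condition does not involve the controller. We first check that it covers every wing treated in~\cite{LSZ}.

\begin{lemma}\label{lem: compare}
The hypothesis of~\cite[Th.~5.2]{LSZ} implies Assumption~\ref{as: main}, with $\sigma=\epsilon_2$.
\end{lemma}

\textbf{Proof.} That hypothesis asks for positive numbers $\epsilon_1,\epsilon_2,r_1,\ldots,r_8$ satisfying a list of inequalities. With $\sigma=\epsilon_2$, three items of the list read
\begin{align*}
\delta_1&>\amp{\gamma_\omega}+\dfrac{c_{12}}{2r_6}+\dfrac{c_{13}}{2r_7}+e_1,\\
\sigma\kappa&>\sigma\overline{I_w}\,\amp{\alpha_\phi}+\dfrac{c_{12}r_6}{2}+\dfrac{c_{23}}{2r_8}+e_2,\\
\delta_2&>\sigma+\amp{\beta_\phi}+\dfrac{c_{13}r_7}{2}+\dfrac{c_{23}r_8}{2}+e_3,
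\end{align*}
where $e_1,e_2,e_3\geq0$.\footnote{In terms of the constants $\lambda_j$ of~\cite{LSZ}, these items are $\delta_1\lambda_3>\lambda_2$, $\kappa\lambda_4>0$, and $\delta_2\lambda_6>\lambda_5$. The remainders, of which only the sign is used, are given by
$2e_1=\epsilon_1(2+\delta_1\sqrt{\overline{\eta_\omega}}\,r_1+\sqrt{\overline{\rho}}\,\amp{\gamma_\omega}r_3)$,
$2e_2=\sigma\kappa\sqrt{\overline{\eta_\phi}}/r_2+\epsilon_1\overline{\rho}\,\amp{\alpha_\omega}r_4$, and
$2e_3=\sigma\delta_2\sqrt{\overline{\eta_\phi}}\,r_2+\epsilon_1\overline{\rho}\,\amp{\beta_\omega}r_5/\underline{I_w}$.}
For $x\neq0$, multiply them by $x_1^2$, $x_2^2$, $x_3^2$ and add. Since $x_i^2/(2r)+rx_j^2/2\geq x_ix_j$ for $r>0$, we get $P(x)>N(x)$.
\qed

\begin{theorem}\label{th: main}
Let Assumption~\ref{as: main} hold, and let $k_1,k_2,\epsilon_1,\epsilon_2\geq0$. Then $T(t)$ is exponentially stable. More precisely, there exist $K,\nu>0$, depending only on the wing and the controller, such that every solution given by Theorem~\ref{th: wp} satisfies, for all $t\geq0$,
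\begin{equation}\label{eq: iss}
\begin{split}
\norme{X(t)}_\mathcal{H}^2\leq{}&K^2e^{-2\nu t}\norme{X_0}_\mathcal{H}^2\\
&+K^2\int_0^te^{-2\nu(t-\xi)}|U(\xi)|^2\,\mathrm{d}\xi .
\end{split}
\end{equation}
\end{theorem}

\textbf{Proof.} As $P-N$ is positive definite, $N\leq(1-\theta)P$ for some $\theta\in(0,1)$. Evaluating at $(0,0,1)$ shows that $\sigma<\delta_2$. We use Lemma~\ref{lem: identity} with $s=(\tau,\sigma)$, where $\tau\in(0,\delta_1]$ is chosen below. Let $X=(f,g,h,z)\in D(\mathcal{A}_d)$ and $U=\mathcal{B}X$, and put
\begin{align*}
x&\triangleq\big(m_1[g]^{1/2},\,\norme{h},\,m_2[z]^{1/2}\big),\\
\Delta&\triangleq d_1[g]+\sigma a_2[h]+d_2[z].
\end{align*}
By (\ref{eq: lower}), $P(x)\leq\Delta$.

\emph{The loads.} By the triangle inequality, $m_i[F_i]^{1/2}\leq\ell_i$, where
\begin{align*}
\ell_1&\triangleq\amp{\gamma_\omega}x_1+\sqrt{\overline{\rho}}\,\amp{\alpha_\omega}x_2+\sqrt{\overline{\rho}/\underline{I_w}}\,\amp{\beta_\omega}x_3,\\
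\ell_2&\triangleq\sqrt{\overline{I_w}/\underline{\rho}}\,\amp{\gamma_\phi}x_1+\sqrt{\overline{I_w}}\,\amp{\alpha_\phi}x_2+\amp{\beta_\phi}x_3 .
\end{align*}
The Cauchy-Schwarz inequality then gives
\begin{align*}
&m_1(F_1,g)+m_2(F_2,z+\sigma h)+\sigma m_2[z]\\
&\qquad\leq\ell_1x_1+\ell_2\Big(x_3+\sigma\sqrt{\overline{I_w}}\,x_2\Big)+\sigma x_3^2\\
&\qquad=N(x)\leq(1-\theta)\Delta .
\end{align*}
With $W\triangleq(w_1(l),w_2(l))$, identity (\ref{eq: identity}) yields
\begin{equation*}
\begin{split}
\langle\mathcal{A}_dX,X\rangle_s\leq{}&-\theta\Delta+|U||W|\\
&+\tau\big(m_1[g]+m_1(F_1,f)-a_1[f]\big).
\end{split}
\end{equation*}

\emph{The bending displacement.} Both $m_1[g]$ and $m_1[F_1]$ are at most a constant times $\Delta$, and $m_1[f]$ is at most a constant times $a_1[f]$. Hence there is $C>0$, independent of $X$ and $\tau$, with
\begin{equation}\label{eq: C}
m_1[g]+m_1(F_1,f)\leq C\Delta+a_1[f]/2 .
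\end{equation}
Choose $\tau=\min(\delta_1,\theta/(2C))$. Then
\begin{equation*}
\langle\mathcal{A}_dX,X\rangle_s\leq-2R+|U||W|,\qquad R\triangleq\dfrac{\theta\Delta+\tau a_1[f]}{4}.
\end{equation*}

\emph{Decay.} The map $X\mapsto R^{1/2}$ is an equivalent norm on $\mathcal{V}$. So there are constants $\nu,\mu>0$ with $\nu\norme{X}_s^2\leq R$ and, by (\ref{eq: poincare}), $|W|^2\leq4\mu R$. It follows that $|U||W|\leq R+\mu|U|^2$, and
\begin{equation*}
\langle\mathcal{A}_dX,X\rangle_s\leq-\nu\norme{X}_s^2+\mu|U|^2 .
\end{equation*}
Along a solution of (\ref{eq: bcp}), the left-hand side is the derivative of $\norme{X(t)}_s^2/2$. Multiplying by $2e^{2\nu t}$, integrating, and using the equivalence of norms gives (\ref{eq: iss}). For $U=0$ we obtain $\norme{T(t)X_0}_\mathcal{H}\leq Ke^{-\nu t}\norme{X_0}_\mathcal{H}$ on $D(\mathcal{A})$, and hence on $\mathcal{H}$ by density.
\qed

Theorem~\ref{th: wp} contains~\cite[Th.~4.8]{LSZ} and, by Lemma~\ref{lem: compare}, Theorem~\ref{th: main} contains~\cite[Th.~5.2]{LSZ}.

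\begin{remark}
The rate can be made explicit. The principal minors of $P-N$ give $\amp{\gamma_\omega}<\delta_1$, $c_{12}^2<4\delta_1\sigma\kappa$, and $c_{13}^2<4\delta_1\delta_2$. Thus $\ell_1^2\leq9\delta_1\Delta$ by the Cauchy-Schwarz inequality. Since $\delta_1m_1[f]\leq\overline{\eta_\omega}\,a_1[f]$, estimate (\ref{eq: C}) holds with $C=1/\delta_1+9\overline{\eta_\omega}/2$. Suppose that $\epsilon_1,\epsilon_2>0$, and let $\eta=\max(\overline{\eta_\omega},\overline{\eta_\phi},1/\epsilon_1,1/\epsilon_2)$. Then $d_i\leq\eta a_i$, so each summand of (\ref{eq: norm}) is at most $2m_i[v_i]+(1+2s_i\eta)a_i[q_i]$. One may therefore take
\begin{equation*}
\nu=\dfrac{\theta s_*}{8(1+\eta s_*)},\qquad s_*=\min(\tau,\sigma),
\end{equation*}
which does not depend on $k_1,k_2$. Our constants differ from those computed within the proof of~\cite[Th.~5.2]{LSZ}, and we do not claim that they are sharper.
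\end{remark}

\subsection{Stability analysis for bounded input perturbations}

Let Assumption~\ref{as: main} hold, and let $X$ be a solution given by Theorem~\ref{th: wp}. No bound on $\dot U$ is needed below.

\subsubsection{Bounded input disturbances}
From (\ref{eq: iss}),
\begin{equation}\label{eq: sup}
\norme{X(t)}_\mathcal{H}\leq Ke^{-\nu t}\norme{X_0}_\mathcal{H}+\dfrac{K}{\sqrt{2\nu}}\sup_{0\leq\xi\leq t}|U(\xi)| .
\end{equation}
A bounded disturbance thus produces a bounded energy, and the effect of $X_0$ decays exponentially. The same holds for the displacements, uniformly in $y$, because (\ref{eq: poincare}) gives
\begin{gather*}
\norme{f}_\infty^2\leq\dfrac{4l^3}{\pi^2\underline{EI}}\norme{X}_\mathcal{H}^2,\\
\norme{f'}_\infty^2\leq\dfrac{l}{\underline{EI}}\norme{X}_\mathcal{H}^2,\qquad
\norme{h}_\infty^2\leq\dfrac{l}{\underline{GJ}}\norme{X}_\mathcal{H}^2 .
\end{gather*}

\subsubsection{Vanishing input disturbances}
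Applying (\ref{eq: sup}) from an initial time $t_0$ gives
\begin{equation*}
\limsup_{t\rightarrow\infty}\norme{X(t)}_\mathcal{H}\leq\dfrac{K}{\sqrt{2\nu}}\sup_{\xi\geq t_0}|U(\xi)| .
\end{equation*}
If $U(t)\rightarrow0$, letting $t_0\rightarrow\infty$ shows that $X(t)\rightarrow0$ in $\mathcal{H}$. Hence $\omega$, $\omega_y$, and $\phi$ tend to zero uniformly on $[0,l]$.

\section{Numerical Example}\label{sec: example}

The following wings show that Assumption~\ref{as: main} is strictly weaker than the hypothesis of~\cite{LSZ}. Take $l=\pi/2$, $\rho=I_w=1$, $\underline{\eta_\omega EI}=\underline{GJ}=4$, and $\underline{\eta_\phi GJ}=5$, and let the six aerodynamic coefficients have $L^\infty$ norm one. Then $\delta_1=\kappa=4$ and $\delta_2=5$. For $\sigma=1$,
\begin{equation*}
(P-N)(x)=4|x|^2-(x_1+x_2+x_3)^2\geq|x|^2 ,
\end{equation*}
so Theorem~\ref{th: main} applies whatever the value of $\underline{EI}>0$.

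For these data, the threshold $\epsilon_2<1/K_m$ in the hypothesis of~\cite{LSZ} forces $\epsilon_2<\underline{EI}$. By Lemma~\ref{lem: compare}, that hypothesis also forces $(P-N)(1,6,0)=102\sigma-3$ to be positive at $\sigma=\epsilon_2$. It therefore fails when $\underline{EI}\leq1/34$.

\section{Conclusion}\label{sec: conclusion}

The well-posedness and exponential stability theorems of~\cite{LSZ} have been derived from one weak formulation and one energy identity. Both hold for arbitrary non-negative controller parameters, the second under the positivity of a quadratic form in three variables. Under that condition, bounded $\mathcal{C}^2$ disturbances produce bounded displacements, and vanishing ones produce vanishing displacements.

\begin{thebibliography}{11}

\bibitem{LSZ18}
H.~Lhachemi, D.~Saussi\'e, and G.~Zhu, ``Boundary feedback stabilization of a flexible wing model under unsteady aerodynamic loads,'' \emph{Automatica}, vol.~97, pp.~73--81, 2018.

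\bibitem{LSZ}
H.~Lhachemi, D.~Saussi\'e, and G.~Zhu, ``Boundary control of a nonhomogeneous flexible wing with bounded input disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~2, pp.~854--861, 2019. Statement numbers refer to the preprint, arXiv:1709.00759.

\bibitem{LSZS}
H.~Lhachemi, D.~Saussi\'e, G.~Zhu, and R.~Shorten, ``Input-to-state stability of a clamped-free damped string in the presence of distributed and boundary disturbances,'' arXiv:1807.11696, 2018.

\bibitem{ZLZS}
J.~Zheng, H.~Lhachemi, G.~Zhu, and D.~Saussi\'e, ``ISS with respect to boundary and in-domain disturbances for a coupled beam-string system,'' arXiv:1811.06673, 2018.

\bibitem{BIW}
H.~T. Banks, K.~Ito, and Y.~Wang, ``Well posedness for damped second-order systems with unbounded input operators,'' \emph{Differential Integral Equations}, vol.~8, pp.~587--606, 1995.

\bibitem{HZ}
A.~Haraux and E.~Zuazua, ``Decay estimates for some semilinear damped hyperbolic problems,'' \emph{Arch. Rational Mech. Anal.}, vol.~100, pp.~191--206, 1988.

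\bibitem{BHK}
O.~Baysal, A.~Hasanov, and A.~Kawano, ``Exponential stability of damped Euler-Bernoulli beam controlled by boundary springs and dampers,'' arXiv:2307.06170, 2023.

\bibitem{Art}
N.~Artamonov, ``Exponential decay of semigroups for second order non-selfadjoint linear differential equations,'' arXiv:1012.2239, 2010.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{Pazy}
A.~Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.

\bibitem{CZ}
R.~F. Curtain and H.~Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}. Springer, 1995.

\end{thebibliography}

\end{document}
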